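\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\journal{}

\begin{document}

\begin{frontmatter}

\title{The Price of Comparing Only Successive Estimates in Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several recent rules select the regularization parameter of kernel ridge regression (KRR) by comparing only successive estimates on a fine subdivision of the parameter interval. We determine what this restriction costs, up to absolute constants, for every kernel matrix and every subdivision. Let $\Gamma$ be the largest number of separated eigenvalues across which the effective dimension at most doubles. The factor lost in the oracle inequality for the prediction risk is $\Gamma$ for the thresholds in current use and $\sqrt\Gamma$ for the best deterministic thresholds. For the best randomized thresholds it is a second explicit quantity, at most logarithmic in $\Gamma$. With $n$ samples and parameters down to order $1/n$, the worst cases are $\log n$, $\sqrt{\log n}$ and $\log\log n$, and the Gaussian kernel attains all three.
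\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel ridge regression (KRR) attains optimal learning rates when its regularization parameter is matched to the unknown regularity of the target \cite{CD}. Data-driven substitutes for this choice include hold-out \cite{CY}, the discrepancy principle \cite{CW} and the Lepskii principle \cite{Lep,DPR,LMP,BMM}. The last one compares all pairs of estimates on a grid, and the error bounds for it in \cite{BMM} carry an extra factor $\log\log n$, where $n$ is the sample size.

Lin \cite{Lin} proposed to subdivide the parameter interval finely, start from the smallest parameter, and stop as soon as two \emph{successive} estimates differ by more than a threshold. This rule, adaptive selection with uniform subdivision (ASUS), was designed to remove both the pairwise comparisons and the factor $\log\log n$. The idea has since been carried to distributed KRR \cite{Lin2} and to random features \cite{WCW}. Successive comparisons also occur in \cite{DPR} and in inverse problems \cite{PS,HR,Bau}. The guarantees for KRR are upper bounds, and they rely on a variance bound that grows like a power of the inverse parameter, so that the increments add up to a geometric series. They do not say whether anything is lost by looking only at neighbours, or which thresholds are best.

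This paper answers both questions for every kernel matrix and every subdivision. We measure a rule by its \emph{price}, the best constant in its oracle inequality, and introduce two spectral quantities $\Gamma$ and $\Psi\lesssim\log(2\Gamma)$. Up to absolute constants, the price is $\Gamma$ for the thresholds of ASUS, $\sqrt\Gamma$ for the best deterministic thresholds and $\Psi$ for the best randomized thresholds. The optimal thresholds are explicit. Both quantities can only increase when the subdivision is refined. For the Gaussian kernel in dimension $d\ge2$ with Gaussian inputs, ASUS loses a factor $\log n$ and every deterministic choice of thresholds loses at least $\sqrt{\log n}$, while adding independent exponential variables to suitable thresholds removes the loss.

We know of no earlier lower bound for this class of rules. The closest one, due to Blanchard, Hoffmann and Rei\ss\ \cite{BHR}, concerns truncated SVD rules that run in the opposite direction, where the obstacle is that the remaining coefficients have not yet been observed. Three ideas are borrowed. Our control of the noise follows the theory of ordered smoothers \cite{Kne}. Grids on which the variance grows geometrically are used in \cite{LW}. Replacing memory by randomization is a classical device in online algorithms \cite{RS}.

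\section{Kernel Ridge Regression and Successive Comparisons}

Let $K$ be a measurable positive semidefinite kernel on $\mathcal X$ with separable RKHS $(\mathcal H_K,\|\cdot\|_K)$ and $\kappa^2:=\sup_xK(x,x)<\infty$. Given $D=\{(x_i,y_i)\}_{i=1}^n$, KRR is
$$
f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad f_{D,\infty}=0 .
$$

\begin{assumption}\label{A}
We have $y_i=f_\rho(x_i)+\epsilon_i$. Given the inputs, the $\epsilon_i$ are independent and $\E e^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$, with $\sigma>0$ known.
\end{assumption}

This assumption is in force throughout. By \emph{Gaussian noise} we mean $\epsilon_i\sim N(0,\sigma^2)$. Let $f^\diamond_{D,\lambda}$ be KRR computed from the noise-free outputs $f_\rho(x_i)$, and put
$$
\|f\|_D^2=\frac1n\sum_{i=1}^nf(x_i)^2,\qquad \|f\|_{D,\lambda}^2=\|f\|_D^2+\lambda\|f\|_K^2 .
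$$
Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $\mathbb K/n$, where $\mathbb K=(K(x_i,x_j))_{i,j}$. We use the empirical effective dimension increased by one,
$$
N(\lambda)=1+\sum_{i=1}^n\frac{\mu_i}{\mu_i+\lambda}.
$$

A \emph{subdivision} $\Lambda$ consists of grid points $\infty=\lambda_0>\lambda_1>\dots>\lambda_M>0$, which may depend on the inputs. Write $N_k=N(\lambda_k)$, so that $N_0=1$, and for $k\ge1$ set
$$
h_k=1-\frac{\lambda_k}{\lambda_{k-1}},\qquad T_k=\frac{n}{\sigma^2h_k}\|f_{D,\lambda_k}-f_{D,\lambda_{k-1}}\|_{D,\lambda_k}^2 .
$$
Given thresholds $\tau_1,\dots,\tau_M\in[0,\infty]$, we say that test $k$ \emph{fires} if $T_k>\tau_k$. The \emph{successive comparison rule} scans $k=M,M-1,\dots$ and stops at the first test that fires:
\begin{equation}\label{rule}
\hat k=\max\{k:T_k>\tau_k\},\qquad\max\emptyset=0,\qquad\hat\lambda=\lambda_{\hat k}.
\end{equation}
Thresholds are \emph{deterministic} if they are fixed once the inputs are given. They are \emph{randomized} if, given the inputs, $\tau$ is an arbitrary random vector independent of the outputs. In neither case may they depend on $f_\rho$.

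ASUS takes $\lambda_k=1/(bk)$, so that $h_k=b\lambda_k$. For $\lambda_k\ge1/n$ it compares the norm of the increment with a large multiple of a quantity of order $\lambda_k\sqrt{N_k/n}$. We therefore say that thresholds are \emph{of ASUS type} if, for some $A\ge10$,
\begin{equation}\label{asus}
10h_kN_k\le\tau_k\le Ah_kN_k,\qquad k=1,\dots,M .
\end{equation}
Within these limits they may depend on the whole sample.\footnote{We read the threshold of \cite{Lin} with the factor $\lambda_k$ used in the proofs there. The norm in \cite{Lin} is $\|\cdot\|_{D,\lambda_{k-1}}$. For $k\ge2$ this changes $T_k$ by a factor between $1$ and $2$, which \eqref{asus} absorbs. As in \cite{WCW}, we return the largest parameter when no test fires.}

For inputs drawn independently from $\rho_X$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. With $K_x=K(x,\cdot)$, put
$$
L_Kf=\int f(x)K_x\,d\rho_X,\qquad L_{K,D}f=\frac1n\sum_{i=1}^nf(x_i)K_{x_i},
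$$
and $\mathcal N(\lambda)={\rm Tr}((L_K+\lambda I)^{-1}L_K)$. The main theorem of \cite{Lin} states the rate $\|f_{D,\hat\lambda}-f_\rho\|_\rho^2\lesssim n^{-2r/(2r+s)}$ for ASUS when $f_\rho=L_K^rh_\rho$ with $1/2\le r\le1$ and $\mathcal N(\lambda)\lesssim\lambda^{-s}$. Such a bound cannot detect a logarithmic loss when $\mathcal N$ grows more slowly than every power, as it does for the Gaussian kernel. We use a criterion that refers to the kernel matrix at hand.

\begin{definition}[Price]
Fix the inputs and $\Lambda$. The price $\mathcal P(\tau)$ is the smallest $P\ge1$ such that, for every $f_\rho$,
\begin{equation}\label{price}
\E\|f_{D,\hat\lambda}-f_\rho\|_D^2\le P\min_{0\le k\le M}\Big\{\|f^\diamond_{D,\lambda_k}-f_\rho\|_D^2+\frac{\sigma^2N_k}{n}\Big\}.
\end{equation}
\end{definition}

The minimum in \eqref{price} is the usual bias--variance bound, and it dominates the risk of the best grid point. For Gaussian noise, Mallows' $C_p$ satisfies \eqref{price} with an absolute constant \cite{Kne}. An unbounded price is therefore caused by the form \eqref{rule} of the rule, and not by the need to adapt.

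\section{The Price of Successive Comparisons for KRR}

We begin with an elementary description of what a successive comparison measures. Let $\mathcal E_D(\lambda)=n^{-1}\sum_i(f_{D,\lambda}(x_i)-y_i)^2$.

\begin{proposition}\label{P}
For every subdivision and every $k\ge1$,
$$
T_k\le\frac n{\sigma^2}\big(\mathcal E_D(\lambda_{k-1})-\mathcal E_D(\lambda_k)\big)\le2T_k .
$$
\end{proposition}

Thus the rule sees each increment of the training error but never their sum. The damage depends on the number of places where a target can hide an increment, and the next definition counts them.

\begin{definition}[Chains]
A chain is a sequence $t_1>\dots>t_m\ge\lambda_M$ of eigenvalues of $\mathbb K/n$ such that, for each $j<m$, $t_{j+1}\le t_j/2$ and $[t_{j+1},t_j]$ contains a grid point. With maxima taken over all chains, put
$$
\Gamma=1\vee\max\{m:N(t_m)\le2N(t_1)\},\qquad\Psi=1\vee\max\frac{m\log m}{N(t_m)} .
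$$
\end{definition}

Here is the heuristic, in units of $\sigma^2/n$. Along a chain of length $\Gamma$ the effective dimension stays near some value $N$. Suppose that a test fires when a nearby squared coefficient of the target exceeds $a$. One coefficient just above this level makes the rule pay $N$ where the oracle pays $a$. If $\Gamma$ coefficients lie just below it, the rule pays $\Gamma a$ where the oracle pays $N$. ASUS takes $a\asymp N$, and the best compromise is $a\asymp N/\sqrt\Gamma$. A rule that stops with probability proportional to the increment avoids the dilemma, because its survival probability keeps track of the sum.

To turn this into thresholds, let
$$
o_k=\max_i\Big(\frac{\mu_i}{\mu_i+\lambda_k}-\frac{\mu_i}{\mu_i+\lambda_{k-1}}\Big),\qquad
\tau_k^0=9(N_k-N_{k-1})+32\,o_k\log(2N_k).
$$
With standard exponential variables $Y_1,\dots,Y_M$, independent of each other and of the sample, define
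\begin{equation}\label{thr}
\tau_k^{\rm det}=\tau_k^0+\frac{o_kN_k}{\sqrt\Gamma},\qquad\tau_k^{\rm ran}=\tau_k^0+N_kY_k .
\end{equation}
Both are computable from the eigenvalues of $\mathbb K$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which we have not optimized.

\begin{theorem}\label{main}
For every kernel, all inputs and every subdivision, the following hold under Gaussian noise.
\begin{enumerate}
\item[(i)] Thresholds of ASUS type satisfy $c\Gamma\le\mathcal P(\tau)\le CA\Gamma$.
\item[(ii)] All deterministic thresholds satisfy $\mathcal P(\tau)\ge c\sqrt\Gamma$, and $\mathcal P(\tau^{\rm det})\le C\sqrt\Gamma$.
\item[(iii)] All randomized thresholds satisfy $\mathcal P(\tau)\ge c\Psi$, and $\mathcal P(\tau^{\rm ran})\le C\Psi$.
\end{enumerate}
The upper bounds need only Assumption \ref{A}. Moreover, $\Psi\le C\log(2\Gamma)$.
\end{theorem}

Three consequences follow directly from the definition of a chain.

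First, $\mu_1\le\kappa^2$, so a chain has at most $1+\log_2n$ elements when $\lambda_M\ge\kappa^2/n$. The three prices are then at most of order $\log n$, $\sqrt{\log n}$ and $\log\log n$.

Second, suppose that $N(t')\ge c_0(t/t')^sN(t)$ for $\lambda_M\le t'\le t\le\mu_1$. Then $\Gamma\le1+s^{-1}\log_2(2/c_0)$. Successive comparisons thus lose only a constant when the effective dimension really grows like a power.

Third, adding grid points can only increase $\Gamma$ and $\Psi$. Consider instead the \emph{doubling subdivision}, which has a prescribed last point $\lambda_M$ and, above it, the points with $N(\lambda_k)=2^k$. An interval on which $N$ at most doubles contains at most three of its points, so $\Gamma\le7$. Rounding a parameter down to this grid does not increase the bias and at most doubles $N$. Hence inserting further points into this grid improves the minimum in \eqref{price} by at most a factor two, while it can make the price unbounded.

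The upper bounds carry over to the population norm with no source or capacity condition. Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. Let $\Pi$ stand for $A\Gamma$, $\sqrt\Gamma$ or $\Psi$ according as the thresholds are of ASUS type, $\tau^{\rm det}$ or $\tau^{\rm ran}$.

\begin{theorem}\label{pop}
Let the inputs be independent with law $\rho_X$, and let $f_\rho\in L^2_{\rho_X}$, $n>3$ and $\delta\in(0,1)$. Suppose that the last grid point is a nonrandom number $\lambda_{\min}\in[9\kappa^2n^{-1}\log(n/\delta),\|L_K\|]$, and that $N_k\le QN_{k-1}$ for all $k$ and a constant $Q$. Then there is an event $\Omega$ of probability at least $1-\delta$ such that
$$
\E\big[\Pi^{-1}\|f_{D,\hat\lambda}-f_\rho\|_\rho^2\,\mathbf 1_\Omega\big]
\le CQ\inf_{\lambda\ge\lambda_{\min}}\Big\{\|f_\lambda-f_\rho\|_\rho^2+\frac{\sigma^2(1+\mathcal N(\lambda))}n\Big\}.
$$
\end{theorem}

One can take $Q=2$ for the doubling subdivision and $Q=\max\{2,1+b\kappa^2\}$ for the uniform one. The last theorem shows that the worst cases occur for a standard kernel.

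\begin{theorem}\label{gauss}
Let $K(x,x')=\exp(-|x-x'|^2/(2w^2))$ on $\mathbb R^d$, let the inputs be independent standard Gaussian vectors, and let the noise be Gaussian, with $d,w,\sigma$ fixed. Suppose that $\lambda_1\ge n^{-1/10}$, that $\lambda_{k-1}\le2\lambda_k$ for $k\ge2$, and that $n^{-1}\le\lambda_M\le n^{-1/3}$. The following hold with probability tending to one and constants depending on $d$ and $w$.
\begin{enumerate}
\item[(i)] $\Gamma\asymp\log n$. Also, $\Psi\asymp\log\log n$ if $d=1$, and $\Psi\asymp1$ if $d\ge2$.
\item[(ii)] For a nonrandom target $f_\rho=L_Kh_\rho$ with $\|h_\rho\|_\rho\le1$, which depends on $n$, all thresholds of ASUS type give
$$
\|f_{D,\hat\lambda}-f_\rho\|_\rho^2\gtrsim\frac{\sigma^2\log^{d+1}n}{n}.
$$
\end{enumerate}
\end{theorem}

On the uniform subdivision, the prices for the Gaussian kernel therefore have the following orders.
\begin{center}
\begin{tabular}{lccc}
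\toprule
&ASUS type&best deterministic&best randomized\\
\midrule
$d=1$&$\log n$&$\sqrt{\log n}$&$\log\log n$\\
$d\ge2$&$\log n$&$\sqrt{\log n}$&$1$\\
\bottomrule
\end{tabular}
\end{center}

For targets in the unit ball of $\mathcal H_K$ and $\lambda_{\min}\asymp n^{-1}\log n$, the infimum in Theorem \ref{pop} is $O(n^{-1}\log^dn)$. By Theorem \ref{gauss}(ii), ASUS misses this rate by a factor $\log n$ even when $r=1$. For $d\ge2$, the thresholds $\tau^{\rm ran}$ attain it in probability with the same grid and the same comparisons. This does not conflict with the rates in \cite{Lin}, which are slower than $1/n$ by a power of $n$.

Two limits of scope should be kept in mind. The lower bounds in Theorem \ref{main} are conditional on the inputs, and the unfavourable target may depend on them. Also, all our results concern prediction error, and we make no claim about the RKHS norm.

\section{Proofs}

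The inputs are fixed until the proof of Theorem \ref{pop}. Let $u_i$ be orthonormal eigenvectors of $\mathbb K/n$ for the $\mu_i$. Let $z,\theta,\xi\in\mathbb R^n$ be the coordinates in this basis of $(y_j/\sigma)_j$, $(f_\rho(x_j)/\sigma)_j$ and $(\epsilon_j/\sigma)_j$. Then $z=\theta+\xi$, and $\xi$ is standard normal under Gaussian noise. Put
$$
r_\lambda(\mu)=\frac\lambda{\mu+\lambda},\qquad r_\infty=1,\qquad B(\lambda)=\sum_ir_\lambda(\mu_i)^2\theta_i^2,
$$
and abbreviate $r_k=r_{\lambda_k}$ and $B_k=B(\lambda_k)$. Inequality \eqref{price} becomes
$$
\E\mathcal L\le P\min_k(B_k+N_k),\qquad\mathcal L:=\sum_i\big((1-r_{\hat k}(\mu_i))\xi_i-r_{\hat k}(\mu_i)\theta_i\big)^2 .
$$
We often use $\#\{i:\mu_i\ge\lambda\}\le2(N(\lambda)-1)$. In particular, $m\le2N(t_m)$ for every chain. Define
\begin{equation}\label{dv}
d_k=r_{k-1}-r_k=h_k(1-r_k)r_{k-1},\qquad v_k=r_{k-1}d_k=h_k(1-r_k)r_{k-1}^2 .
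\end{equation}
The function $d_k$ is unimodal, increasing on $[0,\lambda_k]$ and decreasing on $[\lambda_{k-1},\infty)$. It satisfies $\sum_kd_k\le1$, $\max_id_k(\mu_i)=o_k$ and $\sum_id_k(\mu_i)=N_k-N_{k-1}$.

\begin{proof}[Proof of Proposition \ref{P}]
For $\mu_i>0$ let $\phi_i=(\sqrt n\mu_i)^{-1}\sum_j(u_i)_jK_{x_j}$. These functions are orthogonal in both norms, with $\|\phi_i\|_D^2=1$ and $\|\phi_i\|_K^2=1/\mu_i$. Moreover, $f_{D,\lambda}=\sigma n^{-1/2}\sum_{\mu_i>0}(1-r_\lambda(\mu_i))z_i\phi_i$. For $\lambda<\lambda'\le\infty$ we have $(1+\lambda/\mu)(r_{\lambda'}-r_\lambda)(\mu)=(1-\lambda/\lambda')r_{\lambda'}(\mu)$. Hence
\begin{equation}\label{id}
\|f_{D,\lambda}-f_{D,\lambda'}\|_{D,\lambda}^2=\frac{\sigma^2}n\Big(1-\frac\lambda{\lambda'}\Big)\sum_ir_{\lambda'}(\mu_i)\big(r_{\lambda'}(\mu_i)-r_\lambda(\mu_i)\big)z_i^2 .
\end{equation}
In particular, $T_k=T_k(z):=\sum_iv_k(\mu_i)z_i^2$. The claim follows from $n\sigma^{-2}\mathcal E_D(\lambda)=\sum_ir_\lambda(\mu_i)^2z_i^2$ and $v_k\le r_{k-1}^2-r_k^2\le2v_k$.
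\end{proof}

Applying the same inequalities to $\theta$, and noting that $T_k$ is a nonnegative quadratic form, we obtain
\begin{equation}\label{TB}
T_k(\theta)\le B_{k-1}-B_k\le2T_k(\theta),\qquad T_k(z'\pm z'')\le2T_k(z')+2T_k(z'').
\end{equation}

The upper bounds need three lemmas. The first controls the noise in all tests by one random variable,
$$
U=0\vee\max_{1\le p\le q\le n}\Big\{\sum_{i=p}^q(\xi_i^2-4)-8\log p\Big\}.
$$

\begin{lemma}\label{noise}
We have $\Prob(U>u)\le2e^{-u/4}$ for $u\ge0$, and hence $\E U\le8$ and $\E e^{U/8}\le3$. For all $\lambda$ and all $k\ge1$,
\begin{align}
\sum_i(1-r_\lambda(\mu_i))\xi_i^2&\le4N(\lambda)+U,\qquad T_k(\xi)\le h_k(4N_k+U),\label{n1}\\
T_k(\xi)&\le4(N_k-N_{k-1})+o_k\big(8\log(2N_k)+U\big).\label{n2}
\end{align}
\end{lemma}

\begin{proof}
Let $I$ be an interval of $\ell$ indices, and let $g$ be an independent standard normal vector in $\mathbb R^I$. As in \cite{HKZ},
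$$
\E e^{|\xi_I|^2/4}=\E e^{\langle g,\xi_I\rangle/\sqrt2}\le\E e^{|g|^2/4}=2^{\ell/2}.
$$
Markov's inequality and a union bound give
$$
\Prob(U>u)\le e^{-u/4}\sum_{p\ge1}p^{-2}\sum_{\ell\ge1}(\sqrt2/e)^\ell\le2e^{-u/4}.
$$

For nonnegative weights $w_i$ we have $\sum_iw_i(\xi_i^2-4)=\int_0^\infty\sum_{i:w_i>s}(\xi_i^2-4)\,ds$. If $w_i=1-r_\lambda(\mu_i)\le1$, every nonempty level set is an interval starting at $p=1$. Together with \eqref{dv}, this gives \eqref{n1}. If $w_i=d_k(\mu_i)\le o_k$, the level sets are intervals by unimodality. Since $d_k$ increases on $[0,\lambda_k]$, each nonempty one starts at some $p\le1+\#\{i:\mu_i\ge\lambda_k\}\le2N_k$. As $v_k\le d_k$, this gives \eqref{n2}.
\end{proof}

\begin{lemma}\label{cover}
Let $0\le p<q\le M$, and let $m\ge0$ be the largest length of a chain in $[\lambda_q,\lambda_p]$. Then
$$
\sum_{k=p+1}^qo_k\le4m+2,\qquad\sum_{k=p+1}^qT_k(z)\le(12m+6)\max_{p<k\le q}\frac{T_k(z)}{h_k}.
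$$
\end{lemma}

\begin{proof}
We select eigenvalues in $[\lambda_q,\lambda_p)$ greedily. Let $t_1$ be the largest one. Given $t_j$, define $c_j$ by $\lambda_{c_j}\le t_j<\lambda_{c_j-1}$, and let $t_{j+1}$ be the largest one not exceeding $\min\{t_j/2,\lambda_{c_j}\}$. The result is a chain, so the procedure selects at most $m$ points. Every eigenvalue $\mu$ satisfies $\mu\ge\lambda_p$, or $\mu<\lambda_q$, or lies in some $G_j:=[t_j/2,t_j]\cup[\lambda_{c_j},t_j]$. The first case is absent if $p=0$.

Let $p<k\le q$. In the first two cases $d_k(\mu)$ is at most $d_k(\lambda_p)$ and $d_k(\lambda_q)$, respectively. On $[t_j/2,t_j]$ we have $d_k\le2d_k(t_j)$ by \eqref{dv}. On $[\lambda_{c_j},t_j]$ the function $d_k$ is monotone unless $k=c_j$. Therefore
$$
o_k\le d_k(\lambda_p)\mathbf 1_{p>0}+d_k(\lambda_q)+\sum_j\big(2d_k(t_j)+d_k(\lambda_{c_j})+\mathbf 1_{k=c_j}\big).
$$
Summing over $k$ proves the first claim.

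For the second claim, note that $\sum_{k=p+1}^qv_k\le\min\{r_p^2,1-r_q\}\le1$. By \eqref{dv}, we have $v_{p+1}/h_{p+1}\ge r_p^2/2$ on $[\lambda_p,\infty)$, $v_q/h_q\ge(1-r_q)/4$ on $[0,\lambda_q]$, and $v_{c_j}/h_{c_j}\ge1/12$ on $G_j\subset[\lambda_{c_j}/2,\lambda_{c_j-1}]$. So at every eigenvalue
$$
\sum_{k=p+1}^qv_k\le\frac{2v_{p+1}}{h_{p+1}}+\frac{4v_q}{h_q}+12\sum_j\frac{v_{c_j}}{h_{c_j}}.
$$
Evaluate this at $\mu_i$, multiply by $z_i^2$ and sum over $i$.
\end{proof}

\begin{lemma}\label{upper}
We have $\Psi\le C\log(2\Gamma)$. For each of the three kinds of thresholds and every $0\le l\le M$,
$$
\E(B_{\hat k}+N_{\hat k})\le C\Pi\,(B_l+N_l).
$$
\end{lemma}

\begin{proof}
Splitting a chain according to the value of $\lfloor\log_2N(t_j)\rfloor$ shows that $m\le\Gamma(1+\log_2N(t_m))$. If $m\le\Gamma^2$, then $m\log m/N(t_m)\le4\log\Gamma$. Otherwise $\sqrt m\le1+\log_2N(t_m)$, and the ratio is bounded. This proves the first claim.

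\emph{Step 1: sums of thresholds.} Call $\{k\ge1:2^s\le N_k<2^{s+1}\}$ the $s$-th block. If $I=\{p,\dots,q\}$ lies in one block, chains in $[\lambda_q,\lambda_p]$ have length at most $\Gamma$. Treating $k=p$ separately, we get from Lemma \ref{cover}
\begin{equation}\label{block}
\sum_{k\in I}o_k\le7\Gamma,\qquad\sum_{k\in I}T_k(z)\le19\Gamma\max_{k\in I}\frac{T_k(z)}{h_k}.
\end{equation}
Since $\sum_{s:2^s\le N_l}2^{s+1}\le4N_l$, it follows that $\sum_{k\le l}o_kN_k\le28\Gamma N_l$.

Now let $m$ be the largest length of a chain in $[\lambda_l,\infty]$. If $m^2\le N_l$, then $m\log(2N_l)\le2N_l$. Otherwise $m\log(2N_l)\le3m\log m\le3\Psi N_l$. Lemma \ref{cover} with $p=0$ thus gives $\sum_{k\le l}\tau_k^0\le C\Psi N_l$.

\emph{Step 2: the bias.} Put $S=\sum_{\hat k<k\le l}T_k(z)$. By \eqref{TB}, \eqref{n1} and $\sum_{k\le l}v_k\le1-r_l$,
$$
B_{\hat k}\le B_l+4S+4(4N_l+U).
$$
None of the tests appearing in $S$ fires. For thresholds of ASUS type, \eqref{block} gives $S\le76A\Gamma N_l$. For $\tau^{\rm det}$, Step 1 gives $S\le(C\Psi+28\sqrt\Gamma)N_l\le C\sqrt\Gamma N_l$.

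For $\tau^{\rm ran}$, let $s_k=(T_k(z)-\tau_k^0)_+/N_k$. Given $z$, the tests fire independently with probabilities $1-e^{-s_k}$. Hence
$$
\E[S\mid z]\le\sum_{k\le l}\tau_k^0+N_l\sum_{k=1}^Ms_ke^{-(s_k+\dots+s_M)}\le C\Psi N_l+N_l ,
$$
because the last sum is a lower Riemann sum for $\int_0^\infty e^{-s}ds$.

\emph{Step 3: the effective dimension.} Only the case $\hat k>l$ needs attention. If a test $k>l$ of ASUS type fires, then \eqref{dv} and \eqref{n1} give
$$
10h_kN_k<2h_kB_{k-1}+2h_k(4N_k+U),
$$
so $N_k\le B_l+U$.

For the other two rules, call $k$ \emph{quiet} if $N_k>e^{U/8}$. For quiet $k$, \eqref{n2} gives
\begin{equation}\label{quiet}
T_k(z)-\tau_k^0\le2T_k(\theta)-(N_k-N_{k-1}).
\end{equation}
For $\tau^{\rm ran}$ we have $\Prob(\hat k=k\mid z)\le s_k$. By \eqref{quiet} and \eqref{TB},
$$
\E[N_{\hat k}\mid z]\le N_l+e^{U/8}+\sum_{k>l,\ k\ {\rm quiet}}N_ks_k\le N_l+e^{U/8}+2B_l .
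$$

For $\tau^{\rm det}$, suppose that a quiet test $k$ with $N_k>4N_l$ fires. Put $\eta=\max\{o_k,(N_k-N_{k-1})/N_k\}$. Then \eqref{quiet} gives $2T_k(\theta)>\eta N_k/\sqrt\Gamma$. We claim that $v_k(\mu_i)\le4\eta\,r_l(\mu_i)^2$ for all $i$. If $\mu_i\le\lambda_l$, this follows from $r_l(\mu_i)\ge1/2$ and $v_k(\mu_i)\le o_k$. If $\mu_i>\lambda_l$, we use that $r_{k-1}/r_l$ is nonincreasing and at most one, which yields $v_k(\mu_i)/r_l(\mu_i)^2\le2h_kr_{k-1}(\lambda_l)$. On the other hand,
\begin{align*}
N_k-N_{k-1}&\ge h_kr_{k-1}(\lambda_l)\sum_{j:\mu_j\le\lambda_l}(1-r_k(\mu_j))\\
&\ge h_kr_{k-1}(\lambda_l)(N_k-2N_l)\ge\tfrac12h_kr_{k-1}(\lambda_l)N_k .
\end{align*}
This proves the claim. Hence $T_k(\theta)\le4\eta B_l$ and $N_k\le8\sqrt\Gamma B_l$. In all cases, then, $N_{\hat k}\le4N_l+e^{U/8}+8\sqrt\Gamma B_l$. Taking expectations and using Lemma \ref{noise} completes the proof.
\end{proof}

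We turn to the lower bounds, for which the noise is Gaussian. Fix a chain $t_1>\dots>t_m$ and indices $i_j$ with $\mu_{i_j}=t_j$. Put
$$
g_j=\xi_{i_j},\qquad N_*=N(t_m)\ge m/2,\qquad a_i=\min\{1,\mu_i/t_m\},
$$
and note that $\sum_ia_i\le2N_*$. By \eqref{dv},
\begin{equation}\label{om}
\frac{h_k\omega_k}8\le v_k\le h_k\omega_k,\qquad\omega_k(\mu):=\min\Big\{1,\frac\mu{\lambda_k}\Big\}\min\Big\{1,\frac{\lambda_{k-1}}\mu\Big\}^2 .
\end{equation}
Let $j(k)$ maximize $j\mapsto\omega_k(t_j)$. If $\lambda_k\le t_m$, we may and do take $j(k)=m$. Let $e_i$ be the standard basis of $\mathbb R^n$. For $1\le j_0\le\lceil m/2\rceil$ and $\beta>0$, define
$$
J=\{k:\lambda_k\le t_{j_0}\},\qquad\theta^\beta=\beta\sum_{j_0\le j<m}e_{i_j}.
$$
Observe that $\hat k\in J$ if and only if some test in $J$ fires. Every $\theta$ used below is supported on positive eigenvalues, so it comes from a target in $\mathcal H_K$.

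\begin{lemma}\label{spread}
For every $k\ge1$,
\begin{equation}\label{loc}
\sum_{j=1}^mv_k(t_j)\le\min\{5h_k,\,40v_k(t_{j(k)})\}.
\end{equation}
If $m\ge2$, $16\le\beta^2\le N_*/2$ and $\Prob_{\theta^\beta}(\hat k\notin J)\ge1/2$, then $\mathcal P(\tau)\ge cm\beta^2/N_*$.
\end{lemma}

\begin{proof}
At most one $t_j$ lies in $(\lambda_k,\lambda_{k-1})$. On either side of this interval, $\omega_k(t_j)$ decreases at least by a factor two at each step away from it. Thus $\sum_j\omega_k(t_j)\le5\omega_k(t_{j(k)})$, and \eqref{om} gives \eqref{loc}.

For a grid point $\lambda_l\in[t_m,t_{m-1}]$ we have $N_l\le N_*$ and $B_l\le\beta^2\sum_{j<m}(\lambda_l/t_j)^2\le N_*$. So $\min_k(B_k+N_k)\le2N_*$. Let $m'=m-j_0\ge(m-1)/2$. If $\hat k\notin J$, then $r_{\hat k}(t_j)\ge1/2$ for $j\ge j_0$, and therefore
$$
\sqrt{\mathcal L}\ge\frac12\beta\sqrt{m'}-\frac12\Big(\sum_{j_0\le j<m}g_j^2\Big)^{1/2}.
$$
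The last sum is at most $4m'$ with probability at least $3/4$. Hence $\mathcal L\ge m'\beta^2/16$ with probability at least $1/4$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lowdet}
Thresholds of ASUS type satisfy $\mathcal P(\tau)\ge c\Gamma$. Deterministic thresholds satisfy $\mathcal P(\tau)\ge c\sqrt\Gamma$.
\end{lemma}

\begin{proof}
Since $\mathcal P\ge1$, we may assume that $\Gamma$ exceeds a large absolute constant. Take a chain with $m=\Gamma$ and $N(t_1)\ge N_*/2$.

For thresholds of ASUS type, let $j_0=1$ and $\beta^2=N_*/20$. For $k\in J$ we have $N_k\ge N_*/2$. On the event $U\le N_*/4$, whose probability exceeds $1/2$, \eqref{loc} and \eqref{n1} give
$$
T_k(\theta^\beta+\xi)\le h_k(10\beta^2+8N_k+2U)\le10h_kN_k,\qquad k\in J .
$$
Lemma \ref{spread} yields $\mathcal P(\tau)\ge cm$.

For deterministic thresholds, put
$$
P=\mathcal P(\tau),\qquad j_0=5,\qquad\alpha^2=\frac{N_*}{6400P},\qquad\beta^2=\frac{\alpha^2}{1000}.
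$$
We may assume $\alpha^2\ge2000\sqrt{N_*}$, since otherwise $P\ge c\sqrt{N_*}\ge c\sqrt{m/2}$.

\emph{Step 1: a single spike is rarely detected.} As $t_1\ge16t_5$, the eigenvalues below $t_5$ contribute at most $\sum_{\mu_i<t_5}\mu_i/(16t_5)\le N_*/8$ to $N(t_1)$. Hence at least $N_*/2-1-N_*/8\ge N_*/4$ eigenvalues are $\ge t_5$. Let $\theta=\alpha e_i$ with $\mu_i>0$. Comparison with $k=0$ gives $\E\mathcal L\le P(\alpha^2+1)\le N_*/3200$. If $\hat k\in J$, then
$$
\mathcal L\ge\frac14\sum_{i'\ne i,\ \mu_{i'}\ge t_5}\xi_{i'}^2 .
$$
The right side is at least $N_*/32$ with probability at least $0.99$. By Markov's inequality,
\begin{equation}\label{spike}
\Prob\big(T_k(\alpha e_i+\xi)\le\tau_k\text{ for all }k\in J\big)\ge0.98 .
\end{equation}

\emph{Step 2: fluctuations.} Let $Z_q=\sum_{i\le q}a_i(\xi_i^2-1)$. Since ${\rm Var}\,Z_n\le4N_*$, Kolmogorov's inequality shows that $F=\{\max_q|Z_q|\le20\sqrt{N_*}\}$ has probability at least $0.99$.

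Let $\lambda_k>t_m$ and $\bar v_k=\max_iv_k(\mu_i)$. Define $\varphi(\mu)=v_k(\mu)/\min\{1,\mu/t_m\}$, extended continuously to $0$. On $[t_m,\infty)$ it equals the unimodal function $v_k$. On $[0,t_m]$ it is decreasing, and $\varphi(0)\le8\varphi(t_m)\le8\bar v_k$. Because $t_m$ is an eigenvalue, the sequence $\varphi(\mu_1),\dots,\varphi(\mu_n),0$ has total variation at most $18\bar v_k$. Summation by parts gives, on $F$ and for all such $k$,
\begin{equation}\label{fluct}
|T_k(\xi)-\E T_k(\xi)|\le360\sqrt{N_*}\,\bar v_k\le0.18\,\alpha^2\bar v_k .
\end{equation}

\emph{Step 3: the thresholds are large.} Let $k\in J$ with $\lambda_k>t_m$, and choose $i$ with $v_k(\mu_i)=\bar v_k$. With positive probability, $F$, the event in \eqref{spike} and $\{|\xi_i|\le\alpha/4\}$ occur together. In that case $(\alpha+\xi_i)^2-\xi_i^2\ge\alpha^2/2$. Since $\tau_k$ is deterministic, we conclude that
\begin{equation}\label{large}
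\tau_k\ge\E T_k(\xi)+0.32\,\alpha^2\bar v_k .
\end{equation}

\emph{Step 4: the spread signal is missed.} Intersect $F$, the event in \eqref{spike} for $i=i_m$, and $\{\max_j|g_j|\le\beta\}$. As $\beta^2\ge\sqrt m$ and $m$ is large, the intersection has probability at least $1/2$. On it, \eqref{loc} gives
$$
T_k(\theta^\beta+\xi)\le T_k(\xi)+3\beta^2\sum_jv_k(t_j)\le T_k(\xi)+0.12\,\alpha^2v_k(t_{j(k)}).
$$
Let $k\in J$. If $\lambda_k>t_m$, the right side is at most $\tau_k$ by \eqref{fluct} and \eqref{large}. If $\lambda_k\le t_m$, then $j(k)=m$ and $|g_m|\le\alpha/4$, so the right side is at most $T_k(\alpha e_{i_m}+\xi)\le\tau_k$. Thus $\hat k\notin J$. Lemma \ref{spread} now gives $P\ge cm/P$, as required.
\end{proof}

Step 3 is where randomized thresholds escape. For them we test against the zero target instead of a spike.

\begin{lemma}\label{lowran}
Randomized thresholds satisfy $\mathcal P(\tau)\ge c\Psi$.
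\end{lemma}

\begin{proof}
We may assume that $\Psi$ is large. Take a chain with $\Psi=m\log m/N_*$. Then $\Psi\le2\log m$, so $m$ is large, and $N_*\le m\log m$. We may also assume $\mathcal P(\tau)\le\log m$. Put
$$
j_0=\lceil m/2\rceil,\qquad\beta=\frac{\sqrt{\log m}}{800},\qquad R=\lceil m^{1/4}\rceil,\qquad s_*=1+\frac{\log m}4 .
$$

\emph{Step 1: false alarms are rare.} For $\theta=0$ we have $\E\mathcal L\le\log m$, while $\mathcal L\ge\frac14\sum_{j\le j_0}g_j^2$ on $\{\hat k\in J\}$. By Chebyshev's inequality, this sum is at least $m/4$ outside an event of probability at most $16/m$. So $\Prob_0(\hat k\in J)\le16(1+\log m)/m$. With probability at least $0.9$, the thresholds therefore satisfy
\begin{equation}\label{null}
\Prob_0(\hat k\in J\mid\tau)\le m^{-3/4}.
\end{equation}
Fix such a $\tau$.

\emph{Step 2: localization.} Let $W_j=\{i:t_{j+R}<\mu_i\le t_{j-R}\}$, where a constraint is dropped if its index lies outside $\{1,\dots,m\}$. Fix $k$ and write $j=j(k)$. If $j+2\le m$, then $t_{j+2}\le\lambda_k$. Indeed, otherwise the grid point in $[t_{j+2},t_{j+1}]$ would force $t_{j+1}\ge\lambda_{k-1}$, and hence $\omega_k(t_{j+1})>\omega_k(t_j)$. In the same way, $t_{j-2}\ge\lambda_{k-1}$ if $j\ge3$. Consequently,
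\begin{align*}
\omega_k(\mu_i)&=\omega_k(t_{j+2})\,\mu_i/t_{j+2}\le2^{2-R}a_i\,\omega_k(t_j)&&\text{if }\mu_i\le t_{j+R},\\
\omega_k(\mu_i)&=\omega_k(t_{j-2})\,(t_{j-2}/\mu_i)^2\le2^{2-R}a_i\,\omega_k(t_j)&&\text{if }\mu_i>t_{j-R}.
\end{align*}

The event
$$
G=\Big\{\max_j|g_j|\le2\sqrt{\log m},\ \sum_ia_i\xi_i^2\le m^2\Big\}
$$
has probability at least $1-2/m-2N_*/m^2$. On $G$, the indices outside $W_{j(k)}$ contribute at most $2^{5-R}m^2v_k(t_{j(k)})\le v_k(t_{j(k)})$ to $T_k(\xi)$. Also, $(\beta+g_j)^2-g_j^2\le(\log m)/160$ for all $j$. With \eqref{loc}, we find that on $G$, for all $k$,
\begin{equation}\label{trunc}
T_k(\theta^\beta+\xi)\le\sum_{i\in W_{j(k)}}v_k(\mu_i)\xi_i^2+s_*v_k(t_{j(k)}).
\end{equation}

\emph{Step 3: comparison with the zero target.} For $s\ge0$, let $F_j(s)$ be the event that
$$
\sum_{i\in W_j}v_k(\mu_i)\xi_i^2+s\,v_k(t_j)>\tau_k\quad\text{for some }k\in J\text{ with }j(k)=j .
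$$
On $F_j(0)$ a test in $J$ fires for $\theta=0$. When $j$ runs through one residue class modulo $2R$, the sets $W_j$ are disjoint, so the events $F_j(0)$ are independent. By \eqref{null}, their probabilities sum to at most $-\log(1-m^{-3/4})\le2m^{-3/4}$. Thus $\sum_{j=1}^m\Prob(F_j(0))\le4Rm^{-3/4}$.

Given all coordinates of $\xi$ other than $g_j$, the event $F_j(s)$ has the form $\{g_j^2>x-s\}$, where $x\le\infty$ does not depend on $s$. The density $p$ of $g_j^2$ satisfies $p(u+s)\ge e^{-s}p(u)$ for $u\ge1$, and $\Prob(g_j^2>1)\ge1/4$. Hence $\Prob(g_j^2>x-s)\le4e^s\Prob(g_j^2>x)$ for every $x$. It follows from \eqref{trunc} that
$$
\Prob_{\theta^\beta}(\hat k\in J\mid\tau)\le\Prob(G^c)+16e^{s_*}Rm^{-3/4}\le Cm^{-1/4}.
$$
Averaging over $\tau$ gives $\Prob_{\theta^\beta}(\hat k\notin J)\ge1/2$. Lemma \ref{spread} yields $\mathcal P(\tau)\ge cm\log m/N_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
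By \eqref{n1}, $\mathcal L\le2B_{\hat k}+8N_{\hat k}+2U$. The upper bounds and the bound on $\Psi$ therefore follow from Lemma \ref{upper}. The lower bounds are Lemmas \ref{lowdet} and \ref{lowran}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pop}]
We use \cite[Lemma 3.6]{RCR}, rescaled by $\kappa^2$. It states that if $9\kappa^2n^{-1}\log(n/\delta)\le t\le\|L_K\|$, then $L_K+tI\preceq2(L_{K,D}+tI)$ on $\mathcal H_K$ with probability at least $1-\delta$. Let $\Omega$ be this event for $t=\lambda_{\min}$. On it, $\|f\|_\rho^2\le2\|f\|_{D,\lambda_{\min}}^2$ for all $f\in\mathcal H_K$.

Fix a finite $\lambda\ge\lambda_{\min}$, and let $l$ be the first index with $\lambda_l\le\lambda$. Then $B_l\le B(\lambda)$ and $N_l\le QN(\lambda)$. Apply \eqref{id} once with $\theta$ in place of $z$, and once with $\xi$ in place of $z$ and $\lambda'=\infty$. With \eqref{n1}, this gives
$$
\|f_{D,\hat\lambda}-f^\diamond_{D,\lambda}\|_{D,\lambda_{\min}}^2\le\frac{2\sigma^2}n\big(B_{\hat k}+B(\lambda)+4N_{\hat k}+U\big).
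$$
Using Lemma \ref{upper} conditionally on the inputs, we obtain
\begin{equation}\label{cond}
\E\big[\Pi^{-1}\|f_{D,\hat\lambda}-f^\diamond_{D,\lambda}\|_{D,\lambda_{\min}}^2\big]\le CQ\,\E\Big[\|f^\diamond_{D,\lambda}-f_\rho\|_D^2+\frac{\sigma^2N(\lambda)}n\Big].
\end{equation}
Since $x\mapsto x/(x+\lambda)$ is operator concave, $\E N(\lambda)\le1+\mathcal N(\lambda)$.

Next, $f^\diamond_{D,\lambda}-f_\lambda=(L_{K,D}+\lambda I)^{-1}\zeta$, where
$$
\zeta=\frac1n\sum_i(f_\rho-f_\lambda)(x_i)K_{x_i}-\lambda f_\lambda .
$$
As $L_K(f_\rho-f_\lambda)=\lambda f_\lambda$, this is a centered average of independent terms. Hence
$$
\E\|f^\diamond_{D,\lambda}-f_\lambda\|_{D,\lambda}^2\le\frac{\E\|\zeta\|_K^2}\lambda\le\frac{\kappa^2}{n\lambda}\|f_\lambda-f_\rho\|_\rho^2\le\|f_\lambda-f_\rho\|_\rho^2 .
$$
In particular, $\E\|f^\diamond_{D,\lambda}-f_\rho\|_D^2\le4\|f_\lambda-f_\rho\|_\rho^2$. Now write
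$$
f_{D,\hat\lambda}-f_\rho=(f_{D,\hat\lambda}-f^\diamond_{D,\lambda})+(f^\diamond_{D,\lambda}-f_\lambda)+(f_\lambda-f_\rho)
$$
and apply the norm comparison on $\Omega$ to the first two terms. Since $\Pi\ge1$, the theorem follows from \eqref{cond} and the bounds above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
In this proof constants may depend on $d$ and $w$. The eigenvalues of $L_K$ are $c_0q^p$, $p\ge0$, with multiplicities $\binom{p+d-1}{d-1}$, for some $c_0>0$ and $q\in(0,1)$ \cite[Section 4.3.1]{RW}. So both $\mathcal N(t)$ and the number of eigenvalues above $t$ are of order $\log^d(1/t)$ as $t\to0$.

Since $\kappa=1$, we have $\E\|L_K-L_{K,D}\|_{\rm HS}^2\le1/n$. With probability tending to one,
\begin{equation}\label{pert}
\|L_K-L_{K,D}\|\le n^{-2/5}.
\end{equation}
By Weyl's inequality, the ordered eigenvalues of the two operators then differ by at most $n^{-2/5}$. This gives $N(t)\gtrsim\log^d(1/t)$ for $n^{-1/3}\le t\le1$. For $t=n^{-1/3}$, \eqref{pert} also gives $N(t)\le1+2\,{\rm Tr}((L_K+tI)^{-1}L_{K,D})$. The trace is an average of independent variables in $[0,1/t]$, so it has mean $\mathcal N(t)$ and variance at most $n^{-1/3}$. With probability tending to one, we thus have \eqref{pert} and
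\begin{equation}\label{flat}
N(t)\asymp\log^dn,\qquad n^{-1/3}\le t\le2n^{-1/10}.
\end{equation}
We work on this event. Choose eigenvalues $\nu_1>\dots>\nu_m$ of $L_K$ in $[n^{-1/5},n^{-1/10}]$ with $\nu_{j+1}\le\nu_j/4$ and $m\asymp\log n$.

(i) The corresponding eigenvalues $t_j=(1+o(1))\nu_j$ of $\mathbb K/n$ form a chain, because every $[t_j/2,t_j]$ contains a grid point. By \eqref{flat}, this chain splits into boundedly many pieces on which $N$ at most doubles. So $\Gamma\gtrsim\log n$. For $d=1$ the same chain gives $\Psi\gtrsim\log\log n$. The reverse inequalities were noted after Theorem \ref{main}.

Now let $d\ge2$. Any chain has length $m'\le1+\log_2n$, and its last element is at most $t:=2^{(1-m')/5}\ge n^{-1/5}$. The value of $N$ at that element is therefore at least $N(t)\gtrsim(m'-1)^d$. Hence $\Psi\lesssim1$.

(ii) Let $\psi_j$ be an eigenfunction for $\nu_j$ with $\|\psi_j\|_\rho=1$, so that $\|\psi_j\|_K^2=1/\nu_j$. For a small constant $c_1$, take
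$$
f_\rho=\sigma\sqrt{\frac{c_1\log^dn}n}\ \sum_{j=1}^m\psi_j .
$$
Then $\|L_K^{-1}f_\rho\|_\rho^2\lesssim\sigma^2n^{-3/5}\log^dn\to0$ and $\|f_\rho\|_\rho^2\asymp c_1\sigma^2n^{-1}\log^{d+1}n$.

Let $\gamma_{ij}=n^{-1/2}\sum_l(u_i)_l\psi_j(x_l)$. By \eqref{pert},
$$
\sum_i\gamma_{ij}^2=\|\psi_j\|_D^2\le2,\qquad\sum_i(\mu_i-\nu_j)^2\gamma_{ij}^2=\|(L_{K,D}-L_K)\psi_j\|_D^2\le\frac{n^{-4/5}}{\nu_j}.
$$
So the indices with $\mu_i\notin[\nu_j/2,2\nu_j]$ contribute at most $4n^{-1/5}$ to $\sum_i\gamma_{ij}^2$. For $\lambda<\lambda'\le\infty$ put $V=(1-r_\lambda)r_{\lambda'}^2$. Then $V\le1$, and $V\le4V(\nu_j)$ on $[\nu_j/2,2\nu_j]$. The triangle inequality gives
$$
\Big(\sum_iV(\mu_i)\theta_i^2\Big)^{1/2}\le\sqrt{c_1\log^dn}\ \sum_{j=1}^m\Big(\sqrt{8V(\nu_j)}+2n^{-1/10}\Big).
$$
If $\lambda'\le2\lambda$, then $V(\nu)\le\min\{\nu/\lambda,4\lambda^2/\nu^2\}$. If $\lambda=n^{-1/10}$ and $\lambda'=\infty$, then $V(\nu_j)\le\nu_j/\nu_1$. In both cases the sum over $j$ is bounded, so
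\begin{equation}\label{V}
\sum_iV(\mu_i)\theta_i^2\le Cc_1\log^dn .
\end{equation}

With probability tending to one, $U\le c_1\log^dn$. For $\lambda_k<n^{-1/10}$ we have $k\ge2$ and $N_k\gtrsim\log^dn$. If $c_1$ is small enough, the first case of \eqref{V} and \eqref{n1} give
$$
T_k(z)\le2h_k(Cc_1\log^dn+4N_k+U)\le10h_kN_k .
$$
Hence $\hat\lambda\ge n^{-1/10}$. If $\hat\lambda=\infty$, the estimate is zero. Otherwise \eqref{pert}, \eqref{id}, \eqref{n1} and the second case of \eqref{V} give
$$
\|f_{D,\hat\lambda}\|_\rho^2\le\|f_{D,\hat\lambda}\|_{D,\hat\lambda}^2\le\frac{\sigma^2}n\sum_i\frac{\mu_i\,z_i^2}{\mu_i+n^{-1/10}}\lesssim\frac{\sigma^2\log^dn}n .
$$
This is $o(\|f_\rho\|_\rho^2)$. So $\|f_{D,\hat\lambda}-f_\rho\|_\rho\ge\|f_\rho\|_\rho/2$ for large $n$, which proves (ii).
\end{proof}

\end{document}
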